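\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\paragraph}[1]{\medskip\noindent\emph{#1}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}

\title{Uniform Remainder Terms for Stochastic Bandits:\\ The Exact Trade-Off Between Distribution-Dependent\\ and Distribution-Free Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $K$--armed bandits with arbitrary reward distributions over $[0,1]$, the KL-UCB-Switch strategy of Garivier, Hadiji, M\'enard, and Stoltz has worst-case regret $O(\sqrt{KT})$ and pulls each sub-optimal arm at most $(\ln T)/\Kinf+O_T(1)$ times in expectation. The $O_T(1)$ term depends on the bandit problem. We show that this dependence is unavoidable: for any strategy with worst-case regret $O(\sqrt{KT})$, a remainder valid for all problems is linear in $T$. We then determine the whole trade-off. Among strategies under which no arm contributes more than its Burnetas--Katehakis term plus $\rho$ to the regret, the smallest worst-case regret is
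\[
\sqrt{\tfrac12 (K-1)\,T\,\ln_+\bigl(\sqrt{KT}/\rho\bigr)}\;\pm\;O\bigl(\sqrt{KT}\bigr),
\]
for every $\rho$ above a numerical constant. If the guarantee is required only for the total regret, the factor $K-1$ disappears. The upper bounds rely on a new index. In passing, it meets the non-parametric Burnetas--Katehakis bound on every problem up to a numerical constant per arm.
\end{abstract}

\noindent\textbf{Keywords:} stochastic bandits, lower bounds, bi-optimality, finite-time bounds, betting martingales

\section{Introduction, Related Results, and Contributions}

The regret of a stochastic bandit strategy is usually compared with two benchmarks. On a fixed problem, the best asymptotic rate is $\kappa\ln T$, with a constant $\kappa$ identified by Lai and Robbins (1985) and Burnetas and Katehakis (1996). At a fixed horizon, the best worst-case order is $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). Garivier et al.\ (2022) proved that one strategy, KL-UCB-Switch, reaches both benchmarks in the model of all distributions over $[0,1]$.

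Their distribution-dependent result implies that, for each sub-optimal arm $a$,
\begin{equation}\label{eq:star}\tag{$\star$}
\E[N_a(T)]\le \frac{\ln T}{\Kinf(\nu_a,\mu^\star)}+r_T\,,
\end{equation}
where $r_T$ is bounded in $T$ but blows up as the gap of the arm vanishes. They stress the difference between such remainders and the uniform remainder of UCB1, from which a worst-case bound of order $\sqrt{KT\ln T}$ can be deduced. It is natural to hope that a better strategy, or a better analysis, would make $r_T$ uniform and keep the $\sqrt{KT}$ bound. We prove that this is impossible, and we compute what each degree of uniformity costs, leading constant included.

\subsection{Literature Review}

\paragraph{Bi-optimal strategies.}
Before KL-UCB-Switch, bi-optimality was obtained by M\'enard and Garivier (2017) for one-dimensional exponential families and by Lattimore (2018) for Gaussian rewards. The latter strategy also matches the finite-time regret bound of UCB, up to a constant factor, on every problem. In the Gaussian model, a uniform logarithmic regret bound is thus compatible with minimax optimality.

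\paragraph{Non-parametric distribution-dependent bounds.}
The constant $1/\Kinf$ is achieved by KL-UCB (Capp\'e et al., 2013; Garivier et al., 2022) and by IMED (Honda and Takemura, 2015); Panda and Agrawal (2026) treat more general models. In these analyses the remainder depends on the problem. Conversely, UCB-V (Audibert et al., 2009) has a uniform bound, of order $(\sigma_a^2/\Delta_a+1)\ln T$ for the regret due to an arm of variance $\sigma_a^2$, but its leading constant is not optimal. To our knowledge, Theorem~\ref{th:pw} is the first bound in this model that has both the optimal constant and a bounded uniform remainder.

\paragraph{Possible limitations.}
Garivier et al.\ (2022) asked whether the polynomial factor in their deviation inequality for $\Kinf$ is necessary. Ming et al.\ (2026) showed that it is not. Our lower bounds apply to all strategies, so sharper concentration inequalities cannot circumvent them. Garivier et al.\ (2019) derived finite-time lower bounds from a uniform assumption $\E[N_a(T)]\le C(\ln T)/\Delta_a^2$, which is blind to variances. Fan et al.\ (2024) studied how unequal variances affect a variance-aware UCB policy with two arms and horizon-dependent gaps. Unequal variances also drive our construction.

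\paragraph{Techniques that we borrow.}
Our index is built on the wealth of a mixture of constant bets (Cover, 1991; Orabona and Jun, 2024; Waudby-Smith and Ramdas, 2024; see Agrawal et al., 2021, for a use in bandits). We lower bound this wealth by a concavity argument in the spirit of Orabona and Jun (2024). Maximizing a mean minus a measure of misfit recalls the reward-biased estimation of Kumar and Becker (1982). The reduction to a random walk follows Honda and Takemura (2015), and the decomposition of the regret follows Bubeck and Liu (2013). Exploration levels that differ across arms, or that depend on the other arms, appear in Lattimore (2015, 2018).

\subsection{Outline of the Article}

Section~\ref{sec:results} states the results and describes our two strategies. Section~\ref{sec:tools} collects facts about $\Kinf$. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:key} contains the main estimate on our index, from which Sections~\ref{sec:free} and~\ref{sec:dep} derive the distribution-free and distribution-dependent bounds of the first strategy. Section~\ref{sec:refl} comments on the results. The more technical analysis of the second strategy is in Appendix~\ref{app}.

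\section{Setting and Main Results}\label{sec:results}

A bandit problem $\unu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ distributions over $[0,1]$, with means $\mu_a$ and variances $\sigma_a^2$. We write $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$. The $i$--th pull of arm $a$ yields $X_{a,i}\sim\nu_a$, all these variables being independent. A strategy may be randomized and may know the horizon $T$. It pulls arm $A_t$ at round $t$, and $N_a(t)$ counts the pulls of $a$ up to round $t$. The regret is $R_T=\sum_a\Delta_a\E[N_a(T)]$.

Let $\Kinf(\nu,m)$ be the infimum of $\KL(\nu,\nu')$ over the distributions $\nu'$ on $[0,1]$ with mean larger than $m$; it equals $+\infty$ if $m=1$. For $\nu$ with mean $\mu<m\le1$, we set
\[
h(\nu,m)=\frac{m-\mu}{\Kinf(\nu,m)}\,.
\]
We let $h_a=h(\nu_a,\mu^\star)$ for sub-optimal arms and $h_a=0$ for optimal arms. The Burnetas--Katehakis constant is $\kappa=\sum_a h_a$.

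Throughout, we assume $T\ge 8K$, write $\ln_+=\max\{\ln,0\}$, and set
\[
\eps=\sqrt{K/T}\,,\qquad\text{so that}\qquad T\eps=K/\eps=\sqrt{KT}\,.
\]
The letters $C$ and $c$ denote positive numerical constants, whose values may change from one occurrence to the next.

\subsection{The Two Trade-Offs}

Fix $K$ and $T$. A strategy has \emph{arm-wise remainder} $\rho$ if, for all problems and all sub-optimal arms,
\[
\E[N_a(T)]\le\frac{\ln T}{\Kinf(\nu_a,\mu^\star)}+\frac{\rho}{\Delta_a}\,.
\]
It has \emph{global remainder} $\rho$ if $R_T\le\kappa\ln T+\rho$ for all problems. We denote by $M^{\rm arm}(\rho)$ and $M^{\rm glob}(\rho)$ the infimum of $\sup_{\unu}R_T$ over the strategies with arm-wise, respectively global, remainder $\rho$.

\begin{theorem}[Arm-wise remainders]\label{th:arm}
There is a numerical constant $C$ such that, if $T\ge K\ln^2T$ and $\rho\ge C$,
\[
\left|\,M^{\rm arm}(\rho)-\sqrt{\frac{(K-1)T}{2}\,\ln_+\frac{\sqrt{KT}}{\rho}}\,\right|\le C\sqrt{KT}\,.
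\]
\end{theorem}

A bounded remainder therefore costs a worst-case regret of $\frac12\sqrt{(K-1)T\ln(KT)}$ to first order. For fixed $K$ and $0<b<1/2$, the best remainder compatible with a worst-case regret of $b\sqrt{(K-1)T\ln T}$ is $T^{1/2-2b^2+o(1)}$. At the minimax end of the trade-off we have the following statement, which applies to KL-UCB-Switch with $B=24$.

\begin{corollary}[No uniform bi-optimality]\label{cor:linear}
Let $B>0$, $L=2(\sqrt2B+5)^2$, and $T\ge KL^{3/2}$. For any strategy with $\sup_{\unu}R_T\le B\sqrt{KT}$, there are a problem with $\mu^\star=1/2$ and a sub-optimal arm $a$ such that
\[
\E[N_a(T)]\ge e^{-L}\,T\qquad\text{while}\qquad\frac{\ln T}{\Kinf(\nu_a,\mu^\star)}\le\sqrt T\ln T\,.
\]
\end{corollary}

The price drops by a factor $\sqrt{K-1}$ when an arm may exceed its own share of the bound.

\begin{theorem}[Global remainders]\label{th:glob}
There is a numerical constant $C$ such that, if $\rho\ge CK$,
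\[
\left|\,M^{\rm glob}(\rho)-\sqrt{\frac{T}{2}\,\ln_+\frac{\sqrt{KT}}{\rho}}\,\right|\le C\sqrt{KT}\,.
\]
\end{theorem}

\subsection{The Penalized-Wealth Strategy (PW)}

Consider the probability distribution on $(0,+\infty)$ given by
\[
\pi(\dd\lambda)=\frac18\Bigl(e^{-|\ln\lambda|/2}+e^{-|\ln(\lambda/\eps)|/2}\Bigr)\frac{\dd\lambda}{\lambda}\,.
\]
For $n\ge0$, $x\in[0,1]$, and $\beta>0$, define the wealth and the index
\[
W_{a,n}(x)=\int_{\{\lambda(1-x)\le1\}}\ \prod_{i=1}^n\bigl(1+\lambda(x-X_{a,i})\bigr)\,\pi(\dd\lambda)\,,
\qquad
U_{a,n}(\beta)=\sup_{x\in[0,1]}\bigl\{x-\beta\,W_{a,n}(x)\bigr\}\,.
\]
A large wealth is evidence that $\mu_a<x$. The strategy PW has a parameter $L$. At each round $t$, it pulls an arm maximizing $U_{a,N_a(t-1)}(\eps e^{-L})$.

\begin{theorem}[Bounds for PW]\label{th:pw}
Let $1\le L\le\ln\sqrt{KT}$. For all problems and all sub-optimal arms $a$, PW satisfies
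\[
\Delta_a\E[N_a(T)]\le h_a\ln T+C\sqrt{KT}\,e^{-L}
\qquad\text{and}\qquad
R_T\le\sqrt{(K-1)TL/2}+C\sqrt{KT}\,.
\]
If $L=\ln\sqrt{KT}$ and $\mu^\star<1$, it also satisfies \eqref{eq:star} with $r_T=e^{C/(1-\mu^\star)}$.
\end{theorem}

\subsection{A Two-Phase Version for Global Remainders (PW-Switch)}

For $L\ge1$ and $k\in\{1,K-1\}$, let
\begin{equation}\label{eq:tau}
\tau_k=2\eps+\sqrt{\frac{kL}{8T}}\,,\qquad\text{which satisfies}\qquad \eps e^{-L}\le\frac{\eps^2}{\tau_k}\le\frac\eps2
\end{equation}
because $2+\sqrt{L/8}\le e^L$. Put $\ell=\ln(1/\eps)\ge1$ and $T_1=\lceil T/\ell\rceil$. The strategy PW-Switch has parameters $L$ and $c_0\in(0,1]$, and proceeds as follows.

\begin{enumerate}
\item At rounds $t\le T_1$, pull an arm maximizing $U_{a,N_a(t-1)}(\eps^2)$.
\item After round $T_1$, compute $V_a=\min_{y\in\mathbb R}\sum_{i\le N_a(T_1)}(X_{a,i}-y)^2$ for each arm. For $a=1,\dots,K+1$, set
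\[
\Sigma_a=\frac{c_0\,\eps}{K}\sum_{b<a}\sqrt{\ell\,V_b}
\qquad\text{and}\qquad
\beta_a=\max\Bigl\{\eps e^{-L},\ \frac{\eps^2}{\tau_1}\min\{1,\Sigma_a^2\}\Bigr\}\,.
\]
\item At rounds $t>T_1$, pull an arm maximizing $\min\bigl\{U_{a,N_a(t-1)}(\eps^2),\ U'_{a,N'_a(t-1)}(\beta_a)\bigr\}$. Primes denote quantities computed only from the pulls made after round $T_1$.
\end{enumerate}

\begin{theorem}[Bounds for PW-Switch]\label{th:switch}
For a suitable numerical value of $c_0$, for all $1\le L\le\ell$, and for all problems, PW-Switch satisfies
\[
R_T\le\kappa\ln T+C\sqrt{KT}\,e^{-L}
\qquad\text{and}\qquad
R_T\le\sqrt{TL/2}+C\sqrt{KT}\,.
\]
\end{theorem}

The upper bounds in Theorems~\ref{th:arm} and~\ref{th:glob} follow from Theorems~\ref{th:pw} and~\ref{th:switch} by taking $L=\max\{1,\ln(C\sqrt{KT}/\rho)\}$. The conditions on $\rho$ make this value admissible, and it exceeds $\ln_+(\sqrt{KT}/\rho)$ by at most a numerical constant.

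\section{Tools (Partly) Taken from the Literature}\label{sec:tools}

In this section, $X\sim\nu$ has mean $\mu$ and variance $\sigma^2$. We fix $m\in(\mu,1]$ and write $g=m-\mu$ and $h=h(\nu,m)$.

\subsection{The Variational Formula and Safe Bets}

For $m<1$, we use three known facts (Honda and Takemura, 2015; Garivier et al., 2022, Sections~2.1 and~4.4 and Appendix~B.2). First, $\Kinf(\nu,m)\ge2g^2$. Second, $\Kinf(\nu,m)\le\KL(\nu,\nu')$ whenever $\nu'$ has mean $m$. Third,
\begin{equation}\label{eq:var}
\Kinf(\nu,m)=\max_{0\le\lambda\le1/(1-m)}d(\lambda)\,,\qquad\text{where}\qquad d(\lambda)=\E\ln\bigl(1+\lambda(m-X)\bigr)\,,
\end{equation}
and the maximizer $\lambda^\star>0$ satisfies $\E\bigl[(1+\lambda^\star(m-X))^{-1}\bigr]\le1$.

Call $\lambda>0$ \emph{safe} if $\lambda(1-m)\le1$ and $Z=\ln(1+\lambda(m-X))$ satisfies $\E[e^{-Z}]\le1$. By convexity, every $\lambda\in(0,\lambda^\star]$ is safe. If $m=1$, every $\lambda>0$ is safe, and we set $\lambda^\star=+\infty$.

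\begin{lemma}\label{lm:safe}
Let $\lambda$ be safe, $d=d(\lambda)$, and $\alpha=\ln(1+\lambda)$. Then
\[
\E[Z^2]\le(2+\alpha)d\,,\qquad g\alpha\le2d\,,\qquad d\le\lambda g\le(2+\lambda)d\,.
\]
\end{lemma}

\begin{proof}
We have $Z\le\alpha$, and $e^{-z}-1+z\ge z^2/(2+z^+)$ for all real $z$. Hence
\[
d\ge\E[e^{-Z}-1+Z]\ge\E[Z^2]/(2+\alpha)\,.
\]
Next, $\lambda g=\E[e^Z-1]\ge d$. Since $(e^z-1-z)/z^2$ is increasing and $\alpha\ge2\lambda/(2+\lambda)$,
\[
\lambda g\le d+\frac{\lambda-\alpha}{\alpha^2}(2+\alpha)d=\frac{\lambda d}{\alpha}\Bigl(1+\frac2\alpha-\frac2\lambda\Bigr)\le\frac{2\lambda d}{\alpha}\le(2+\lambda)d\,.\qedhere
\]
\end{proof}

The next lemma is a renewal bound of the type of Lorden (1970).

\begin{lemma}\label{lm:walk}
In the setting of Lemma~\ref{lm:safe}, let $(S_n)_{n\ge0}$ be the random walk started at $0$ with increments distributed as $Z$. For all real $y$,
\[
\sum_{n\ge0}\P[S_n\le y]\le(y^++\alpha+1)/d\,.
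\]
\end{lemma}

\begin{proof}
Let $\phi(v)=v$ on $[0,1]$ and $\phi(v)=1+\ln v$ on $[1,+\infty)$. This function is concave and increasing, so $M_n=\phi(e^{y+\alpha-S_n})$ is a non-negative supermartingale by Jensen's inequality. If $S_n\le y$, then $S_{n+1}\le y+\alpha$, and $M_n-M_{n+1}=S_{n+1}-S_n$ has conditional mean $d$. Summing over $n$ gives $d\sum_n\P[S_n\le y]\le M_0\le y^++\alpha+1$.
\end{proof}

\subsection{Size and Regularity of $h$}

\begin{lemma}\label{lm:h}
The following statements hold.
\begin{enumerate}
\item[(a)] $1-m\le h\le1/(2g)$.
\item[(b)] If $\sigma^2\ge2g$, then $m<1$, and some $\nu'$ equivalent to $\nu$ has mean $m$ and satisfies $\int(\dd\nu/\dd\nu')\,\dd\nu\le1+2g^2/\sigma^2$.
\item[(c)] $\sigma^2/g-2\le h\le2\sigma^2/g+4$.
\item[(d)] For $\Lambda\ge1$ and $0<\delta<g/(2+\Lambda)$,
\[
\frac{g}{\Kinf(\nu,m-\delta)}\le\frac{h+2/\ln(1+\Lambda)}{1-(2+\Lambda)\delta/g}\,.
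\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is trivial if $m=1$. Otherwise, $2g^2\le\Kinf(\nu,m)\le\lambda^\star g\le g/(1-m)$.

(b) Since $\sigma^2\le1-\mu$, we have $m<1$. Take $\dd\nu'=(1+v)\,\dd\nu$ with $v(x)=g(x-\mu)/\sigma^2\in[-1/2,1/2]$, and use $1/(1+v)\le1-v+2v^2$.

(c) We use the inequality $\ln(1+v)\ge v-v^2/(2(1-\lambda))$, valid for $v\ge-\lambda$ and $\lambda\in(0,1)$. The lower bound only needs a proof when $\sigma^2\ge2g$. In that case, the choice $\lambda=1/2$ shows that the distribution of (b) satisfies $\KL(\nu,\nu')\le g^2/\sigma^2$, so $h\ge\sigma^2/g$. For the upper bound, take $\lambda=g/(\sigma^2+g^2+g)$. Then
\[
\Kinf(\nu,m)\ge\lambda g-\frac{\lambda^2(\sigma^2+g^2)}{2(1-\lambda)}=\frac{\lambda g}{2}\,,
\]
so $h\le2/\lambda\le2\sigma^2/g+4$.

(d) Let $\lambda=\min\{\lambda^\star,\Lambda\}$. The bet $\lambda'=\lambda/(1+\lambda\delta)$ is allowed in \eqref{eq:var} at level $m-\delta$, and
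\[
1+\lambda'(m-\delta-X)=\frac{1+\lambda(m-X)}{1+\lambda\delta}\,.
\]
With Lemma~\ref{lm:safe}, we get $\Kinf(\nu,m-\delta)\ge d(\lambda)-\lambda\delta\ge d(\lambda)\bigl(1-(2+\Lambda)\delta/g\bigr)$. Finally, $g/d(\lambda)$ equals $h$ if $\lambda=\lambda^\star$, and is at most $2/\ln(1+\Lambda)$ if $\lambda=\Lambda$.
\end{proof}

\section{Proofs of the Lower Bounds: Theorems~\ref{th:arm} and~\ref{th:glob}, and Corollary~\ref{cor:linear}}\label{sec:lower}

All lower bounds come from one construction, with $k$ noisy arms and $K-k$ deterministic ones.

\begin{proposition}\label{prop:lower}
Let $1\le k\le K-1$, $L>0$, $T\ge kL^{3/2}$, and $\theta=\sqrt{k/T}$. Consider the problems in which arms $1,\dots,k$ are Bernoulli and the other arms are Dirac masses at $1/2-\theta$. Suppose that, on each such problem with $\mu^\star=1/2$, a strategy makes at most $Te^{-L}$ pulls of Dirac arms in expectation. Then
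\[
\sup_{\unu}R_T\ge\sqrt{kT}\,\bigl(\sqrt{L/2}-4\bigr)\,.
\]
\end{proposition}

\begin{proof}
We may assume $L>32$. Set
\[
n=T/k=\theta^{-2},\qquad\gamma=1/\sqrt L\,,\qquad y=\theta\sqrt{2(1-\gamma)L}\,,\qquad p=(1-\tanh y)/2\,.
\]
Under $\P_0$, all noisy arms are $\Ber(p)$. Under $\P_a$, for $1\le a\le k$, arm $a$ is changed to $\Ber(1/2)$. Write $N_a=N_a(T)$, and let $F$ be the fraction of rounds spent on Dirac arms. Since $F=\frac1k\sum_{a\le k}(1-N_a/n)$, we have
\begin{equation}\label{eq:F}
\E_0[F]\le\gamma+\frac1k\sum_{a=1}^k\int_0^1\P_0[\cE_{a,v}]\,\dd v\,,
\qquad\text{where}\quad \cE_{a,v}=\{F>\gamma,\ N_a\le(1-v)n\}\,.
\end{equation}

\emph{Part 1: Change of measure.} Markov's inequality gives $\P_a[\cE_{a,v}]\le e^{-L}/\gamma$. The event $\cE_{a,v}$ is determined by the first $\lfloor(1-v)n\rfloor$ rewards of arm $a$, the rewards of the other arms, and the randomization of the strategy. The density of $\Ber(p)$ with respect to $\Ber(1/2)$ takes the values $e^{\pm y}/\cosh y$. For $s\ge1$, its moment of order $s$ is
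\[
\frac{\cosh(sy)}{(\cosh y)^s}\le e^{s(s-1)y^2/2}\,,
\]
because $z\mapsto z^2/2-\ln\cosh z$ is convex and vanishes at $0$. We apply H\"older's inequality with $s=1/(1-\gamma)$ and use $ny^2/2=(1-\gamma)L$:
\[
\P_0[\cE_{a,v}]\le\P_a[\cE_{a,v}]^\gamma\,e^{(1-v)\gamma L}\le\gamma^{-\gamma}e^{-\gamma Lv}\,.
\]
Since $\gamma^{-\gamma}\le e^{1/e}\le1.45$ and $1/(\gamma L)=\gamma$, inequality \eqref{eq:F} yields $\E_0[F]\le2.45\,\gamma$.

\emph{Part 2: The regret under $\P_0$.} The noisy arms have gap $\Delta=\frac12\tanh y-\theta\le\theta\sqrt{L/2}$. Moreover,
\[
\Delta\ge\frac y2-\frac{y^3}{6}-\theta\ge\theta\Bigl(\sqrt{L/2}-\frac1{\sqrt2}-\frac{2^{3/2}}{6}-1\Bigr)\ge\theta\bigl(\sqrt{L/2}-2.2\bigr)>0\,,
\]
where we used $\sqrt{1-\gamma}\ge1-\gamma$ and $\theta^2L^{3/2}\le1$. Therefore
\[
R_T=T\Delta\bigl(1-\E_0[F]\bigr)\ge T\theta\Bigl(\sqrt{L/2}-2.2-\frac{2.45}{\sqrt2}\Bigr)\ge\sqrt{kT}\bigl(\sqrt{L/2}-4\bigr)\,.\qedhere
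\]
\end{proof}

When $\mu^\star=1/2$, formula \eqref{eq:var} shows that a Dirac arm has $\Kinf=\ln(1+2\theta)\ge\theta$, so that $h_a\le1$.

\paragraph{Proof of Corollary~\ref{cor:linear}.}
Take $k=K-1$. The conclusion of Proposition~\ref{prop:lower} fails, since $\sqrt{kT}(\sqrt2B+1)>B\sqrt{KT}$. Hence its assumption fails on some problem. The Dirac arm of that problem has the two required properties, as $1/\theta\le\sqrt T$.

\paragraph{Proof of the lower bounds in Theorems~\ref{th:arm} and~\ref{th:glob}.}
For $\rho\ge1$, let
\[
L_0=\ln_+\frac{\sqrt{KT}}{\rho}\qquad\text{and}\qquad L_1=\ln_+\frac{\sqrt{KT}}{\rho+\ln T}\,.
\]
We claim that $\sqrt{L_1}\ge\sqrt{L_0}-C$. If $\rho\ge\ln T$, then $L_0-L_1\le\ln2$. Otherwise, $L_0-L_1\le\ln(2\ln T)$ and $L_0\ge\ln(\sqrt T/\ln T)$, so $(L_0-L_1)/\sqrt{L_0}$ is bounded over $T\ge16$. The claim follows in both cases.

A strategy with arm-wise remainder $\rho$ meets the assumption of Proposition~\ref{prop:lower} with
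\[
k=K-1\qquad\text{and}\qquad L=\ln_+\frac{\sqrt{kT}}{\rho+\ln T}\ge L_1-\frac{\ln 2}{2}\,.
\]
A strategy with global remainder $\rho$ meets it with
\[
k=1\qquad\text{and}\qquad L=\ln_+\frac{\sqrt T}{\rho+K\ln T}\ge L_1-\frac32\ln K\,,
\]
because the only problem concerned has $\kappa\le K-1$. In both cases $L\le\ln T$, so $T\ge kL^{3/2}$, and the conclusion of the proposition is trivial if $L=0$. Both lower bounds follow.

\section{How Long an Index Stays Above a Given Level}\label{sec:key}

We consider a single arm with distribution $\nu$ and drop its subscript. For $m\in(\mu,1)$, let
\[
Q(m,\beta)=\#\{n\ge0:\ U_n(\beta)>m\}\,.
\]
This bounds the number of times the arm can be pulled with an index larger than $m$.

\begin{proposition}\label{prop:key}
Write $g=m-\mu$, $h=h(\nu,m)$, and $Q=Q(m,\beta)$. Then, for any event $\cE$,
\begin{align}
g\,\E[Q]&\le h\Bigl(\ln_+\frac g\beta+\frac12\ln_+h\Bigr)+C(h+1)\,,\label{eq:k1}\\
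g\,\E[Q\,\ind_{\cE}]&\le2\,\P[\cE]\,h\Bigl(\ln_+\frac g\beta+\frac12\ln_+h\Bigr)+C(h+1)\,,\label{eq:k2}\\
g\,\E[Q]&\le h\ln_+\frac g\beta+\frac C\eps\qquad\text{if }g\ge\eps\,.\label{eq:k3}
\end{align}
\end{proposition}

\begin{proof}
Let $\lambda=\lambda^\star$, $d=\Kinf(\nu,m)$, $\alpha=\ln(1+\lambda)$, $Z_i=\ln(1+\lambda(m-X_i))$, and $S_n=Z_1+\dots+Z_n$. Fix $s\in\{1,\eps\}$ and set
\[
p=\frac18e^{-|\ln(\lambda/s)|/2},\qquad r=\frac{\lambda}{4(1+\lambda)}\,,\qquad y=2+\ln_+\frac{d}{\beta pr}\,.
\]

\emph{Part 1: If $S_n>y$ and $n\ge y/(2d)$, then $U_n(\beta)\le m$.}
Let $v\in[1/2,1]$ and $z\in[0,1-m]$. The number $1+v\lambda(m-X_i)=1-v+ve^{Z_i}$ lies between $e^{vZ_i}$ and $1+\lambda$. Hence
\[
1+v\lambda(m+z-X_i)\ge e^{vZ_i}\Bigl(1+\frac{\lambda z}{2(1+\lambda)}\Bigr)\ge e^{vZ_i+rz}\,.
\]
On the bets $v\lambda$, the prior $\pi$ has density at least $p$ with respect to $\dd v$. Using $y\ge2$ and $e^{nrz}\ge nrz$, we obtain
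\[
W_n(m+z)\ge p\,e^{nrz}\int_{1/2}^1e^{vy}\,\dd v\ge p\,nrz\,\frac{e^y}{2y}\ge\frac{pre^y}{4d}\,z\ge\frac z\beta\,.
\]
Thus $x-\beta W_n(x)\le m$ for $x\ge m$. The same inequality is obvious for $x<m$.

\emph{Part 2: Counting.}
For $1\le n<y/(2d)$, Chebyshev's inequality and Lemma~\ref{lm:safe} give $\P[S_n>y]\le2(2+\alpha)/y$. By Part~1 and Lemma~\ref{lm:walk},
\[
\E[Q]\le\sum_{n\ge0}\P[S_n\le y]+\sum_{1\le n<y/(2d)}\P[S_n>y]\le\frac{y+2\alpha+3}{d}\,.
\]
Now let $j=\lceil2y/d\rceil$. The inequality $(w-b)^+\le w^2/(4b)$, applied with $w=jd-S_j$ and $b=jd-y\ge jd/2$, gives $\E[(y-S_j)^+]\le1+\alpha/2$. We apply Lemma~\ref{lm:walk} to the walk restarted at time $j$:
\[
\E[Q\,\ind_\cE]\le j\,\P[\cE]+\sum_{n\ge j}\P[S_n\le y]\le1+\frac{2y\,\P[\cE]+2\alpha+2}{d}\,.
\]

\emph{Part 3: Conclusion.}
Lemma~\ref{lm:safe} gives $h\alpha\le2$ and $1\le\lambda h\le2+\lambda$. It follows that $d/r\le4g(1+\lambda)$ and $|\ln(\lambda/s)|\le|\ln(sh)|+\ln2+\alpha$, so
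\[
y\le\ln_+(g/\beta)+\tfrac12|\ln(sh)|+C(1+\alpha)\,.
\]
Multiply the bounds of Part~2 by $g=hd$. The choice $s=1$ yields \eqref{eq:k1} and \eqref{eq:k2}, since $h|\ln h|\le h\ln_+h+1$. If $g\ge\eps$, then $\eps h\le1/2$, so both $h|\ln(\eps h)|$ and $h+1$ are at most $C/\eps$. The choice $s=\eps$ then yields \eqref{eq:k3}.
\end{proof}

\paragraph{The index of an optimal arm.}
From now on, $a^\star$ is the optimal arm with the smallest label. Under any strategy, $W^\star_t=W_{a^\star,N_{a^\star}(t-1)}(\mu^\star)$ is a non-negative martingale with initial value at most $1$. The choice $x=\mu^\star$ in the index and Ville's maximal inequality give, for all $z>0$,
\begin{equation}\label{eq:opt}
U_{a^\star,N_{a^\star}(t-1)}(\beta)\ge\mu^\star-\beta W_t^\star\,,\qquad\E[W_t^\star]\le1\,,\qquad\P\Bigl[\max_{t\le T}W^\star_t\ge z\Bigr]\le\frac1z\,.
\end{equation}

\section{Proof of the Distribution-Free Bound of Theorem~\ref{th:pw}}\label{sec:free}

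We prove a statement general enough to serve for PW-Switch as well. Let $\tau=\tau_k$ be as in \eqref{eq:tau}, and put $\eta=\eps/\tau\le1/2$ and $\beta_+=\eps^2/\tau$. Define
\[
\omega_a=\frac{\Delta_a-\tau}{\Kinf(\nu_a,\mu^\star-\eta\Delta_a)}\quad\text{if }\Delta_a>\tau\,,\qquad\omega_a=0\quad\text{otherwise.}
\]
The denominator is at least $2(1-\eta)^2\Delta_a^2$. Since $(\Delta_a-\tau)/\Delta_a^2\le1/(4\tau)$ and $(1-\eta)^{-2}\le1+6\eta$, we have $\omega_a\le\bar\omega=(1+6\eta)/(8\tau)$. The definition of $\tau$ gives
\begin{equation}\label{eq:balance}
T\tau+kL\,\bar\omega=T\tau+\frac{kL}{8\tau}+6\eps\,\frac{kL}{8\tau^2}\le\sqrt{kTL/2}+8\sqrt{KT}\,.
\end{equation}

\begin{proposition}\label{prop:free}
Fix $t_0\ge0$, and let primes refer to the pulls made after round $t_0$. Let $\beta_1,\dots,\beta_K\in(0,\beta_+]$ be determined by the first $t_0$ rounds. Suppose that, for $t_0<t\le T$,
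\[
U'_{A_t,N'_{A_t}(t-1)}(\beta_{A_t})\ge\mu^\star-D_t\,,\qquad\text{where}\quad D_t\ge0\quad\text{and}\quad\E[D_t]\le2\beta_+\,.
\]
Then
\[
R_T-R_{t_0}\le T\tau+\sum_{a=1}^K\omega_a\,\E\Bigl[\ln\frac{\beta_+}{\beta_a}\Bigr]+C\sqrt{KT}\,.
\]
\end{proposition}

\begin{proof}
At each round,
\[
\Delta_{A_t}\le\tau+\frac{D_t}{\eta}+(\Delta_{A_t}-\tau)^+\,\ind_{\{D_t<\eta\Delta_{A_t}\}}\,.
\]
The first two terms contribute at most $T\tau+2T\eps$ in expectation. In the third term, an arm with $\Delta_a>\tau$ is counted at most $Q'_a=Q'_a(\mu^\star-\eta\Delta_a,\beta_a)$ times.

Conditionally on the first $t_0$ rounds, the future rewards of arm $a$ are i.i.d.\ with distribution $\nu_a$. We may therefore apply \eqref{eq:k3} conditionally, with $g=(1-\eta)\Delta_a\ge\tau/2\ge\eps$. Since $\Delta_a-\tau\le2g$ and $\omega_a\le1/g$,
\[
(\Delta_a-\tau)\,\E[Q'_a]\le\omega_a\,\E\Bigl[\ln\frac{\beta_+}{\beta_a}\Bigr]+\frac1g\ln\frac{g}{\beta_+}+\frac C\eps\,.
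\]
As $g/\beta_+\le2g^2/\eps^2$, the middle term is at most $C/\eps$. It remains to sum over $a$.
\end{proof}

For PW, take $k=K-1$, $t_0=0$, $\beta_a=\eps e^{-L}$, and $D_t=\eps e^{-L}W_t^\star$. The assumptions hold by \eqref{eq:tau} and \eqref{eq:opt}. At most $K-1$ weights $\omega_a$ are non-zero, and $\ln(\beta_+/\beta_a)\le L$. The bound $R_T\le\sqrt{(K-1)TL/2}+C\sqrt{KT}$ then follows from \eqref{eq:balance}.

\section{Proof of the Distribution-Dependent Bounds of Theorem~\ref{th:pw}}\label{sec:dep}

\begin{proposition}\label{prop:dep}
Let $0<\beta\le\bar\beta$. Suppose that there are random variables $D_t\ge0$ such that, for all $t\le T$ and $z>0$,
\[
U_{A_t,N_{A_t}(t-1)}(\beta)\ge\mu^\star-D_t\,,\qquad\E[D_t]\le\bar\beta\,,\qquad\P\Bigl[\max_{s\le T}D_s\ge z\Bigr]\le\frac{\bar\beta}{z}\,.
\]
Then there are numbers $\xi_a\ge0$ with $\sum_a\xi_a\le CT\bar\beta$ such that every sub-optimal arm satisfies
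\[
\Delta_a\E[N_a(T)]\le h_a\ln_+\frac{\Delta_a^{1/8}}{\beta}+C\,\frac{\bar\beta}{\beta}+\xi_a\,.
\]
\end{proposition}

\begin{proof}
Let $u_0=112^4$ and $\xi_a=\sum_{t\le T}\E\bigl[\ind_{\{A_t=a\}}(4D_t+u_0\bar\beta)\bigr]$. These numbers sum to at most $(4+u_0)T\bar\beta$. Fix a sub-optimal arm $a$ and write
\[
\Delta=\Delta_a\,,\qquad h=h_a\,,\qquad u=\Delta/\bar\beta\,,\qquad q=\ln(\bar\beta/\beta)\,.
\]
If $u<u_0$, then $\Delta\,\E[N_a(T)]\le\xi_a$ and we are done. Assume $u\ge u_0$.

\emph{Part 1: Decomposition.} Let $\delta=\Delta/\sqrt u$ and $\cE=\{\max_tD_t\ge\delta\}$, so that $\P[\cE]\le u^{-1/2}$. We sort the pulls of $a$ according to the position of $D_t$ relative to $\delta$ and $\Delta/4$:
\begin{equation}\label{eq:decomp}
N_a(T)\le Q_a(\mu^\star-\delta,\beta)+\ind_\cE\,Q_a(\mu^\star-\Delta/4,\beta)+\sum_{t\le T}\ind_{\{A_t=a,\ D_t\ge\Delta/4\}}\,.
\end{equation}
The last sum contributes at most $\xi_a$ to $\Delta\,\E[N_a(T)]$.

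\emph{Part 2: The two counts.} Lemma~\ref{lm:h}(d), with $\Lambda=u^{1/4}$ and then with $\Lambda=1$, gives
\begin{align}
H_1&=\frac{\Delta}{\Kinf(\nu_a,\mu^\star-\delta)}\le\bigl(1+6u^{-1/4}\bigr)\Bigl(h+\frac{8}{\ln u}\Bigr)\,,\nonumber\\
H_2&=\frac{\Delta}{\Kinf(\nu_a,\mu^\star-\Delta/4)}\le4(h+3)\,.\label{eq:H2}
\end{align}
In particular, $\ln_+H_i\le\ln_+h+C$. Set $y=\ln(\Delta/\beta)+\frac12\ln_+h=\ln u+q+\frac12\ln_+h$. We apply \eqref{eq:k1} and \eqref{eq:k2}, multiplied by $\Delta/g\le4/3$, to the first two terms of \eqref{eq:decomp}:
\begin{align*}
\Delta\,\E[N_a(T)]-\xi_a&\le\bigl(H_1+2u^{-1/2}H_2\bigr)\,y+C(h+1)\\
&\le\Bigl(h+14u^{-1/4}h+\frac{C}{\ln u}\Bigr)y+C(h+1)\\
&\le hy+\frac h8\Bigl(q+\frac12\ln_+h\Bigr)+C(h+1+q)\,.
\end{align*}
The last step uses $14u^{-1/4}\le1/8$ and $u^{-1/4}\ln u\le C$.

\emph{Part 3: Absorbing the terms proportional to $h$.} We have $hq\le h\ln_+h+e^q$ by Young's inequality, and $\ln_+h\le\ln(1/\Delta)$ by Lemma~\ref{lm:h}(a). The bound of Part~2 is therefore at most
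\[
h\Bigl(\ln\frac\Delta\beta+\frac34\ln\frac1\Delta+C\Bigr)+Ce^q
=h\ln\frac{\Delta^{1/8}}{\beta}+h\Bigl(C-\frac18\ln\frac1\Delta\Bigr)+C\,\frac{\bar\beta}{\beta}\,.
\]
The middle term is non-positive unless $\Delta\ge e^{-8C}$, in which case $h\le e^{8C}$. It is thus bounded by a numerical constant.
\end{proof}

For PW, we take $\bar\beta=\beta=\eps e^{-L}\ge1/T$ and $D_t=\beta W^\star_t$. For some numerical constant $C_1$,
\begin{equation}\label{eq:pwdep}
\Delta_a\E[N_a(T)]\le h_a\ln_+\bigl(T\Delta_a^{1/8}\bigr)+C_1\sqrt{KT}\,e^{-L}\,,
\end{equation}
which implies the first bound of Theorem~\ref{th:pw}.

Finally, let $L=\ln\sqrt{KT}$, $\mu^\star<1$, and $b=C_1/(1-\mu^\star)$. Since $h_a\ge1-\mu^\star$, inequality \eqref{eq:pwdep} gives
\[
\E[N_a(T)]\le\frac{\ln_+(T\Delta_a^{1/8})+b}{\Kinf(\nu_a,\mu^\star)}\,.
\]
If $T\ge e^b$ and $\Delta_a\le e^{-8b}$, the numerator is at most $\ln T$. If $T<e^b$, then $N_a(T)\le e^b$. If $\Delta_a>e^{-8b}$, then $b/\Kinf(\nu_a,\mu^\star)\le be^{16b}$. In all cases \eqref{eq:star} holds with $r_T=e^{17b}$, which completes the proof of Theorem~\ref{th:pw}.

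\section{Reflections on the Trade-Offs and on Their Scope}\label{sec:refl}

The comments in this section are informal and are not used in the proofs.

\subsection{Where Does the Conflict Come From?}

The quantity $\Kinf(\nu_a,\mu^\star)$ does not see the variance of the optimal arm. When $\mu^\star=1/2$, a deterministic arm with gap $\theta$ is allowed only about $(\ln T)/\theta$ pulls, although about $1/\theta^2$ observations of a noisy optimal arm are needed to rank the two. To respect this allowance, a strategy must keep trusting noisy arms that look slightly worse than the deterministic one. It pays for this trust when they really are worse. The argument needs two distributions with close means and very different variances, which the Bernoulli and unit-variance Gaussian models do not contain.

\subsection{Why a Penalty, and Why a Switch?}

Underestimating $\mu^\star$ by $D$ costs about $D$ per round. Our index controls exactly this expected shortfall, by \eqref{eq:opt}. For $\beta=1/T$, the resulting exploration level is about $\ln(T\Delta_a)$. At the gaps that matter for the worst case, this lies between the level $\ln T$ of KL-UCB and the level $\ln(T\Delta_a^2/K)$ of MOSS.

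For a global guarantee, it is enough to trust the first noisy contender. If that arm is optimal, trusting it keeps the regret small. If it is sub-optimal, it makes $\kappa$ large, which leaves room to explore the following arms less. The parameters $\beta_a$ of PW-Switch implement this idea.

\subsection{What Is Not Covered}

The lower bounds apply in particular to anytime strategies, but our two strategies use the horizon. Their numerical constants are large, and we do not address the cost of computing the index. We also do not recover the $-\ln\ln T$ term of KL-UCB-Switch. Finally, because of the additive $C\sqrt{KT}$ error, Theorem~\ref{th:arm} identifies the leading constant only when $\ln(\sqrt{KT}/\rho)\to\infty$, and Theorem~\ref{th:glob} only when this logarithm is much larger than $K$.

\appendix

\section{Proof of Theorem~\ref{th:switch} (Global Remainders)}\label{app}

Define $D_t=\eps^2W^\star_t$ for $t\le T_1$, and
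\[
D_t=\max\bigl\{\eps^2W^\star_t,\ \beta_{a^\star}W'_{a^\star,N'_{a^\star}(t-1)}(\mu^\star)\bigr\}\qquad\text{for }t>T_1\,.
\]
The index of $a^\star$ is at least $\mu^\star-D_t$, and hence so is the index of $A_t$. After round $T_1$, this lower bound holds for both terms of the minimum defining the index of $A_t$. By \eqref{eq:opt} and its analogue conditionally on the first $T_1$ rounds,
\begin{equation}\label{eq:Dt}
\E[D_t]\le\bar\beta\quad\text{and}\quad\P\Bigl[\max_{t\le T}D_t\ge z\Bigr]\le\frac{\bar\beta}{z}\,,\qquad\text{where}\quad\bar\beta=\eps^2+\E[\beta_{a^\star}]\,.
\end{equation}
Note that $L\le\ell$ means $\eps^2\le\eps e^{-L}$, that is, $K\le\sqrt{KT}e^{-L}$.

\subsection{The Regret of the First Phase}

For $z\ge\eps^2$ and $t\le T_1$, we have
\[
\Delta_{A_t}\le z+4D_t+\Delta_{A_t}\ind_{\{\Delta_{A_t}>z,\ D_t<\Delta_{A_t}/4\}}\,.
\]
For an arm with $\Delta_a>z$, we apply \eqref{eq:k1} at level $\mu^\star-\Delta_a/4$. Both logarithms there are at most $2\ell$. With \eqref{eq:H2}, which holds for every sub-optimal arm, we get
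\[
R_{T_1}\le T_1z+4K+C\ell\sum_{a:\,\Delta_a>z}(h_a+1)\,.
\]
We take $z=\eps^2$, and then $z=\eps\ell$. Using $h_a\le1/(2\Delta_a)$, $T_1\le2T/\ell$, and $\ell\le1/\eps$, we obtain
\begin{equation}\label{eq:phase1}
R_{T_1}\le C\min\bigl\{\ell(\kappa+K),\ \sqrt{KT}\bigr\}\,.
\end{equation}

\subsection{The Distribution-Dependent Bound}

In this subsection, the constants $C$ do not depend on $c_0$. We may assume $\kappa\le T$, since $R_T\le T$.

Every arm $b<a^\star$ is sub-optimal. Wald's identity and Lemma~\ref{lm:h}(c) give
\[
\E[V_b]\le\sigma_b^2\,\E[N_b(T_1)]\le(h_b+2)\,\Delta_b\,\E[N_b(T_1)]\,.
\]
By the Cauchy--Schwarz inequality,
\[
\E\biggl[\Bigl(\sum_{b<a^\star}\sqrt{V_b}\Bigr)^{2}\biggr]\le(\kappa+2K)\sum_{b<a^\star}\frac{\E[V_b]}{h_b+2}\le(\kappa+2K)\,R_{T_1}\,.
\]
Let $z=2+\kappa/K$. Since $\beta_{a^\star}\le\eps e^{-L}+\eps\Sigma_{a^\star}^2$, inequality \eqref{eq:phase1} yields
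\[
T\bar\beta\le2\sqrt{KT}e^{-L}+c_0^2\,\ell Kz\,\frac{R_{T_1}}{\sqrt{KT}}\le2\sqrt{KT}e^{-L}+Cc_0^2\,Kz\,\ell\min\{1,z\ell\eps\}\,.
\]
We have $\ell\min\{1,z\ell\eps\}\le C\ln z$. Indeed, $\ell\le2\ln z$ if $z\ge\eps^{-1/2}$, and $z\ell^2\eps\le\ell^2\sqrt\eps\le C$ otherwise. Hence
\begin{equation}\label{eq:budget}
T\bar\beta\le C\sqrt{KT}e^{-L}+Cc_0^2\,\kappa\ln_+(\kappa/K)\,.
\end{equation}

By \eqref{eq:Dt}, Proposition~\ref{prop:dep} applies with $\beta=\eps^2\ge1/T$. Since $\Delta_a\le1/\max\{1,h_a\}$ and $h_a\le T$, the logarithm in that proposition is at most $\ln T-\frac18\ln_+h_a$. We sum over the arms, and use $K/\beta=T$ and the convexity of $h\mapsto h\ln_+h$:
\[
R_T\le\kappa\ln T-\frac18\,\kappa\ln_+(\kappa/K)+CT\bar\beta\,.
\]
We now fix $c_0$ small enough for the negative term to absorb the contribution of the last term of \eqref{eq:budget}. This gives $R_T\le\kappa\ln T+C\sqrt{KT}e^{-L}$.

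\subsection{The Distribution-Free Bound}

Since $R_T\le T=\sqrt{KT}/\eps$, we may assume that $\eps$ is smaller than any given numerical constant. We first show that the first phase detects the noisy, nearly optimal arms.

\begin{lemma}\label{lm:detect}
For $\eps$ below a numerical constant, every arm with $\Delta_a\le2\eps\ell$ and $\sigma_a^2\ge1/(8\ell)$ satisfies
\[
\P\bigl[\eps\sqrt{\ell V_a}<\sigma_a^2/34\bigr]\le C/\ell\,.
\]
\end{lemma}

\begin{proof}
Let $\zeta=2\eps\ell$ and $j=\lfloor\sigma_a^2\ell/(72\zeta^2)\rfloor$. For small $\eps$, we have $j\ge\sigma_a^2/(576\,\eps^2\ell)$ and $\Delta_a+2\zeta\le3\zeta\le\sigma_a^2/2$. Lemma~\ref{lm:h}(b) thus applies to $\nu_a$ at level $\mu^\star+2\zeta$, and this level is smaller than $1$.

\emph{Part 1: The largest index comes close to $\mu^\star$.} Let $\cE$ be the event that the pulled arm has an index larger than $\mu^\star+\zeta$ at every round $t\le T_1$. On $\cE$, we have $T_1\le\sum_bQ_b(\mu^\star+\zeta,\eps^2)$. We apply \eqref{eq:k2} to each arm, with $g\ge\zeta$ and $h\le1/(2\zeta)$:
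\[
\frac T\ell\,\P[\cE]\le\frac{K}{\zeta^2}\bigl(3\ell\,\P[\cE]+C\bigr)=\frac T\ell\Bigl(\frac34\P[\cE]+\frac{C}{4\ell}\Bigr)\,.
\]
Hence $\P[\cE]\le C/\ell$. Outside $\cE$, there is an $n\le N_a(T_1)$ with $U_{a,n}(\eps^2)\le\mu^\star+\zeta$. For this $n$, the definition of the index forces $W_{a,n}(\mu^\star+2\zeta)\ge\zeta/\eps^2\ge1/\eps$.

\emph{Part 2: Such a wealth requires many pulls.} Let $\cE'=\{\max_{n\le2j}W_{a,n}(\mu^\star+2\zeta)\ge1/\eps\}$. If the rewards of arm $a$ followed the distribution $\nu'$ of Lemma~\ref{lm:h}(b), this event would have probability at most $\eps$ by Ville's inequality. A change of measure on the first $2j$ rewards and the Cauchy--Schwarz inequality give
\[
\P[\cE']\le\sqrt\eps\,\bigl(1+18\zeta^2/\sigma_a^2\bigr)^j\le\sqrt\eps\,e^{\ell/4}=\eps^{1/4}\le C/\ell\,.
\]
Outside $\cE\cup\cE'$, we have $N_a(T_1)>2j$.

\emph{Part 3: Conclusion.} When $N_a(T_1)>2j$, we have $V_a\ge\sum_{i\le j}(X_{a,2i}-X_{a,2i-1})^2/2$. The terms of this sum are i.i.d., with mean $\sigma_a^2$ and variance at most $\sigma_a^2/2$. By Chebyshev's inequality, the sum is at least $j\sigma_a^2/2\ge\sigma_a^4/(1152\,\eps^2\ell)$, except with probability at most $2/(j\sigma_a^2)\le C\eps^2\ell^3\le C/\ell$. The lemma follows because $1152\le34^2$.
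\end{proof}

We now use the notation of Section~\ref{sec:free} with $k=1$. Since $\bar\beta\le2\beta_+$, Proposition~\ref{prop:free} applies with $t_0=T_1$. The sequence $\beta_1,\dots,\beta_{K+1}$ is non-decreasing and lies in $[\eps e^{-L},\beta_+]$, so $\sum_a\ln(\beta_{a+1}/\beta_a)\le L$. Consequently,
\[
\sum_{a=1}^K\omega_a\ln\frac{\beta_+}{\beta_a}\le L\bar\omega+\frac1\eps\sum_{a=1}^Kw_a\ln\frac{\beta_+}{\beta_{a+1}}\,,\qquad\text{where}\quad w_a=\eps\,\omega_a\,.
\]
In view of \eqref{eq:balance} and \eqref{eq:phase1}, it only remains to prove that
\begin{equation}\label{eq:last}
\E\biggl[\sum_{a=1}^Kw_a\ln\frac{\beta_+}{\beta_{a+1}}\biggr]\le CK\,.
\end{equation}

Each logarithm in \eqref{eq:last} is at most $L\le\ell$. The arms with $w_a\le1/\ell$ thus contribute at most $K$ in total. Call the other arms \emph{heavy}. A heavy arm has $\Delta_a>\tau\ge2\eps$ and $\omega_a\le2h(\nu_a,\mu^\star-\eta\Delta_a)$. Lemma~\ref{lm:h}(a) and (c), with $g\ge\Delta_a/2\ge\eps$, give
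\[
w_a\le2\eps/\Delta_a\le1\qquad\text{and}\qquad w_a\le4\sigma_a^2+8\eps\,.
\]
When $16\eps\ell\le1$, a heavy arm therefore satisfies $\Delta_a\le2\eps\ell$ and $\sigma_a^2\ge w_a/8\ge1/(8\ell)$.

Let $G$ be the random set of heavy arms for which $\eps\sqrt{\ell V_a}\ge\sigma_a^2/34$. By Lemma~\ref{lm:detect}, the heavy arms outside $G$ contribute at most $K\cdot\ell\cdot C/\ell=CK$ to \eqref{eq:last}. For $a\in G$, we have
\[
\Sigma_{a+1}\ge\frac cK\sum_{b\in G,\ b\le a}w_b\qquad\text{and}\qquad\ln\frac{\beta_+}{\beta_{a+1}}\le2\ln_+\frac{1}{\Sigma_{a+1}}\,,
\]
with $c=c_0/272$. Since $v\mapsto\ln_+(K/(cv))$ is non-increasing, a comparison with an integral gives
\[
\sum_{a\in G}w_a\ln\frac{\beta_+}{\beta_{a+1}}\le2\int_0^{+\infty}\ln_+\frac{K}{cv}\,\dd v=\frac{2K}{c}\,.
\]
This proves \eqref{eq:last} and completes the proof of Theorem~\ref{th:switch}.

\section*{References}
\begin{small}
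\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item S.~Agrawal, S.~Juneja, and W.~M. Koolen. Regret minimization in heavy-tailed bandits. \emph{COLT}, 2021.
\item J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\item J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410, 2009.
\item P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.
\item S.~Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. \emph{NeurIPS}, 2013.
\item A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics}, 17, 1996.
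\item O.~Capp\'e, A.~Garivier, O.-A. Maillard, R.~Munos, and G.~Stoltz. Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Annals of Statistics}, 41, 2013.
\item T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1, 1991.
\item Y.~Fan, Y.~Han, J.~Lv, X.~Xu, and Z.~Zhou. Allocation stability and Wald inference under variance-aware UCB. arXiv:2412.08843, first version 2024.
\item A.~Garivier, H.~Hadiji, P.~M\'enard, and G.~Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1805.05071.
\item A.~Garivier, P.~M\'enard, and G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44, 2019.
\item J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16, 2015.
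\item P.~R. Kumar and A.~Becker. A new family of optimal adaptive controllers for Markov chains. \emph{IEEE Transactions on Automatic Control}, 27, 1982.
\item T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.
\item T.~Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\item T.~Lattimore. Refining the confidence level for optimistic bandit strategies. \emph{Journal of Machine Learning Research}, 19, 2018.
\item G.~Lorden. On excess over the boundary. \emph{Annals of Mathematical Statistics}, 41, 1970.
\item P.~M\'enard and A.~Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. \emph{ALT}, 2017.
\item J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
\item F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Transactions on Information Theory}, 70, 2024.
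\item S.~Panda and S.~Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.
\item I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86, 2024.
\end{list}
\end{small}

\end{document}
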